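# Capacity Inverse Perfect Matching in General Graphs: Seymour's Bound for Forcing and the Hardness of Anti-Forcing

Claude

*Autonomous unpublished manuscript*

*We study the capacity inverse minimum cost perfect matching problem under the sum-type Hamming distance in graphs that need not be bipartite. The costs are assumed to be positive on the given matching and nonpositive elsewhere, as in the instances that Aman and Tayyebi used to prove NP-hardness on bipartite networks. If lower bounds may be raised and all penalties equal one, the optimum is the forcing number of the matching. For this case we find in polynomial time a solution of size $O(\tau^*\log\tau^*\log\log\tau^*)$, where $\tau^*$ is the value of the linear relaxation. This extends Seymour's theorem on fractional packings of directed cycles, with the same bound, to alternating cycles and to bidirected graphs. If only upper bounds may be changed, the optimum is the anti-forcing number. We show that it has no constant-factor approximation unless P = NP, and no $n^{c/\log\log n}$-approximation, for some $c>0$, under the Exponential Time Hypothesis.*

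**Keywords:** *Inverse problem, Hamming distance, perfect matching, forcing number, bidirected graph, approximation algorithm*

## 1. Introduction

An inverse optimization problem starts from a feasible solution and asks for a smallest change of the data that makes this solution optimal. In a capacity inverse problem, the data to be changed are the bounds on the variables. The sum-type Hamming distance charges a fixed penalty for each bound that is changed.

Let $G=(V,E)$ be a graph on $n$ vertices. The minimum cost perfect matching problem is

$$\min\Big\{\sum_{e\in E}c_ex_e:\ \sum_{e\ni v}x_e=1\ \ \forall v\in V,\quad l_e\le x_e\le u_e,\ \ x_e\in\mathbb Z\ \ \forall e\in E\Big\},\tag{1}$$

where initially $l=0$ and $u=1$. We are given a perfect matching $M$, and we assume throughout that

$$c_e>0\ \text{ for } e\in M,\qquad c_e\le 0\ \text{ for } e\notin M.\tag{2}$$

Then $M$ is optimal exactly when it is the only perfect matching that respects the bounds.

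Güler and Hamacher [10] introduced the capacity inverse problem for network flows, allowing only upper bounds to change. Aman and Tayyebi [2] allowed lower bounds to change as well. They proved that the sum-type Hamming problem is strongly NP-hard on bipartite networks, and they proposed the design of approximation algorithms. Their hard instances are instances of (1) and (2), with unit penalties, in which lower bounds are raised. Related hardness results appear in [4, 14].

Both models are known in matching theory. The least number of edges of $M$ that must be fixed to make $M$ unique is its *forcing number* [1, 11]. The least number of other edges that must be deleted is its *anti-forcing number* [7, 13]. In bipartite graphs these are the directed feedback vertex set and feedback arc set problems. There, Seymour [19] proved that the optimum is $O(\tau^*\log\tau^*\log\log\tau^*)$, where $\tau^*$ is the fractional optimum. Even, Naor, Schieber and Sudan [9] gave a polynomial-time algorithm that also handles arbitrary penalties. Much less is known in non-bipartite graphs, as noted in [16]. They correspond to bidirected graphs, where even Menger's theorem fails [5].

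Here we show that the two models separate sharply in general graphs. In the first theorem, $\tau^*$ is the maximum value of a fractional packing of $M$-alternating cycles in which each edge of $M$ has load at most one. It is a lower bound on the forcing number. Logarithmic factors are always taken to be at least one.

**Theorem 1.1.** For any graph $G$ and perfect matching $M$, a forcing set of size $O(\tau^*\log\tau^*\log\log\tau^*)$ can be found in polynomial time. Hence, under (2) and with unit penalties on all lower and upper bounds, the capacity inverse problem has an $O(\log n\log\log n)$-approximation.

**Theorem 1.2.** In general graphs, the anti-forcing number of a given perfect matching cannot be approximated in polynomial time

(a) within any constant factor, unless P = NP;

(b) within $2^{\log^{1-\varepsilon}n}$ for any fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms;

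(c) within $n^{c/\log\log n}$ for some constant $c>0$, unless the Exponential Time Hypothesis (ETH) fails.

The same holds for the capacity inverse problem under (2) with arbitrary penalties.

Seymour's method grows a ball and cuts its boundary. In a general graph this fails because alternating paths cannot be concatenated: a walk may turn around in a blossom and return along an edge that it has already used. Our main tool transfers the fractional weight inside a small blossom to its base edge without increasing the total weight. After this *flattening*, a ball can be cut at the same cost as in a digraph, up to a constant factor. The transfer needs the base edge to be as cheap as the edges inside, and Theorem 1.2 shows that some such assumption is necessary.

Section 2 formulates the problem and recalls the blossom search. Section 3 proves Theorem 1.1 and some consequences. Section 4 proves Theorem 1.2. Section 5 compares the results with earlier work, and Section 6 concludes.

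## 2. Preliminaries

We write $v'$ for the mate of $v$ in $M$, and call the edges outside $M$ *free*. An *$M$-path* is an alternating path whose first and last edges belong to $M$. For $Z\subseteq M$, the graph $G-Z$ is obtained by deleting the ends of the edges of $Z$.

For $p:M\to\mathbb R_{\ge0}$, the *weight* of a path or cycle is the sum of $p$ over its edges in $M$. For a vertex set $S$, we write $p(S)$ for the sum of $p$ over the edges of $M$ inside $S$.

Under (2), the only useful modifications are to set $l_e=1$ for some $e\in M$, and to set $u_e=0$ for some free edge $e$. They make $M$ optimal if and only if the modified edges meet every alternating cycle. An alternating cycle through a free edge $uv$ also contains $uu'$. So, with unit penalties, it suffices to raise lower bounds. The relaxation of this problem is

$$\tau^*=\min\Big\{\sum_{e\in M}p_e:\ p\ge0,\ \text{every alternating cycle has weight at least }1\Big\}.\tag{3}$$

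Its dual is the packing problem of Theorem 1.1.

Problem (3) can be solved by the ellipsoid method. Give cost zero to the edges of $M$ and cost $(p_{uu'}+p_{vv'})/2$ to each free edge $uv$. A minimum cost perfect matching that avoids $e\in M$ then yields a lightest alternating cycle through $e$.

We use the following result for digraphs.

**Lemma 2.1** ([9, 19])**.** Suppose that the vertices of a digraph have nonnegative weights with sum $P$, and that every directed cycle has weight at least one. Then $O(P\log P\log\log P)$ vertices meeting all directed cycles can be found in polynomial time.

We also use one search of Edmonds' weighted matching algorithm [8]. Let $0\le p_e\le1/60$ for all $e\in M$, and choose a root $r\in V$. Set $\pi(r)=0$, $\pi(r')=-p_{rr'}$, and $\pi(v)=-p_{vv'}/2$ for all other $v$. Label $r$ *inner* and $r'$ *outer*.

Time $t$ runs from $0$ to $1/8$. The potential $\pi$ rises at rate one on outer vertices and falls at rate one on inner vertices. An *outer node* is a maximal blossom, or an outer vertex in no blossom. When a free edge $uv$ with $u$ outer satisfies $\pi(u)+\pi(v)=0$, one of two steps may apply.

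- **Grow.** If $v$ is unlabelled, add $uv$ and $vv'$ to the search tree, and label $v$ inner and $v'$ outer. We call $v$ the *tail* and $v'$ the *head* of $vv'$. The head of $rr'$ is $r'$.
- **Shrink.** If $v$ lies in another outer node, then $uv$ closes an odd cycle in the tree. The outer nodes and inner vertices on this cycle form a new *blossom*, all of whose vertices are outer.

The blossoms form a laminar family. Exactly one edge of $M$ leaves a blossom $B$. It is the *base edge* of $B$, and its head $b\in B$ is the *base*. A blossom is factor-critical, and it remains so when disjoint sub-blossoms are contracted [15]. We say that $B$ is *active* during $[\alpha_B,\beta_B)$, where $\alpha_B$ is the time when it is formed and $\beta_B$ is the time when it is absorbed, or $1/8$ if it never is.

At all times, an edge $uv$ inside no blossom satisfies

$$\pi(u)+\pi(v)\le0\ \text{ if it is free},\qquad \pi(u)+\pi(v)=-p_{uv}\ \text{ if it is in }M.\tag{4}$$

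Let $d(v)=1/8-\pi(v)$ at the end of the search. Once $v$ is outer, $d(v)=t-\pi(v)$ at all later times. For a labelled edge $e$ with head $v$, put $h(e)=d(v)-p_e$. Put $h(e)=\infty$ for unlabelled edges. Finally, let

$$\operatorname{vol}(\rho)=\sum_{e:\ h(e)\le\rho}p_e .$$

**Lemma 2.2.**

(a) For every outer vertex $v$ there is an $M$-path from $r$ to $v$ of weight $d(v)\le1/4$.

(b) If $v$ lies in a blossom $B$ with base $b$, there is an even alternating path in $B$ from $b$ to $v$ of weight $d(v)-d(b)$. In particular, $d(b)\le d(v)\le d(b)+p(B)$.

(c) Every edge $e\in M$ inside $B$ satisfies $d(b)\le h(e)\le\alpha_B$.

(d) The value of $d$ at the tail of a labelled edge is at least its value at the head.

**Proof.** We follow the usual construction of the paths by induction on the steps. In a grow step at time $t$, the new edge $e=vv'$ has $d(u)=t-p_e/2$ and $d(v')=t+p_e/2$. So we extend the path of $u$ by $vv'$, and $h(e)=t-p_e/2$. Moreover, $t+\pi(v)$ stays equal to $h(e)$ for as long as $v$ is inner.

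In a shrink step at time $t$ we have $d(u)+d(v)=2t$. Let $z$ be an inner vertex on the side of $u$. Follow the path of $v$, cross to $u$, and follow the path of $u$ backwards to $z$. This path has weight $2t-h(zz')=t-\pi(z)=d(z)$.

Each path enters every blossom containing its last vertex through the base edge and then stays inside. This gives (a), (b) and the first inequality in (c). An edge $e\ne rr'$ is labelled at time $h(e)+p_e/2$, which gives the second inequality. The tail of $e$ has $d=2t-h(e)$ for some time $t$ after $e$ is labelled, and $d(r)=1/4$. This gives (d). □

## 3. The Unit-Penalty Case

We first show how to cut a ball. In the following proposition, $O$ plays the role of the set of vertices reached from the root, and $Z$ plays the role of its boundary.

**Proposition 3.1.** Let $\rho\ge0$ and $\delta>0$ satisfy $\rho+6\delta\le1/10$, and suppose that $p_e\le\delta$ for all $e\in M$. In polynomial time we can find a set $O\subseteq V$, a partition of $V$ into *cores*, and a set $Z\subseteq M$ of edges not inside cores, with the following properties.

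(i) $|Z|\le4\operatorname{vol}(\rho+6\delta)/\delta$.

(ii) Every edge $e$ with $h(e)\le\rho$ has its head in $O$. Every $v\in O$ is outer and has $d(v)\le\rho+3\delta$.

(iii) Every core is a single vertex or a blossom $C$ with $p(C)<\delta$. It is contained in $O$ or disjoint from $O$.

(iv) Let $uv$ be a free edge with $u\in O$, and suppose that the core $C$ of $v$ does not contain $u$. Let $bb'$, with $b\in C$, be the edge of $M$ leaving $C$. Then $bb'\in Z$ or $b'\in O$. Moreover, if $|C|>1$, then $C\subseteq O$.

**Proof.** Call a blossom $B$ *light* if $p(B)<\delta$, and *heavy* otherwise.

*Flattening.* Alongside the search we maintain a second potential $\psi$, initially equal to $\pi$, and a partition into cores, initially singletons. The potential $\psi$ changes at the same rate as $\pi$, except inside an active light blossom $B$ that is not a core.

For such a blossom, let $m=\max_{v\in B}|\psi(v)|$. The vertices with $\psi=m$ fall at rate one, those with $\psi=-m$ rise at rate one, and the others do not move. If $m$ reaches zero, then $B$ becomes a core and replaces the cores inside it.

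Thus, over any time interval, this rule replaces $\psi$ on $B$ by its truncation to a symmetric interval. Truncation is an odd nondecreasing map. The following facts therefore hold at all times.

- $\psi\le\pi$.
- $\psi$ is constant on each core, and is nonnegative on each core with more than one vertex.
- Every edge $uv$ that lies inside neither a core nor a heavy blossom satisfies

$$\psi(u)+\psi(v)\le0.\tag{5}$$

Indeed, (5) follows from (4) and $\psi\le\pi$ until the edge enters a blossom, and truncation preserves it.

For an edge $e=vv'$ covered by (5), put $q_e=-\psi(v)-\psi(v')\ge0$. We freeze $q_e$ when $e$ enters a heavy blossom. An edge of $M$ is *attached* to $B$ if it lies inside $B$ or is its base edge. For a light blossom $B$, let $Q(B)$ be the sum of $q_e$ over its attached edges that are not inside cores.

**Claim.** While a light blossom $B$ with base edge $bb'$ is active, $Q(B)\le p(B)+p_{bb'}$.

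When $B$ is formed, both sides are the sums of the corresponding quantities over its constituent outer nodes. For a single outer vertex, both quantities equal the weight of its edge in $M$. So it suffices to show that $Q(B)$ does not increase with time. We have

$$Q(B)=-\psi(b')-\sum_{\text{cores }C\subseteq B}\psi(C).$$

The tail $b'$ is inner, so the first term rises at rate one. We must show that the sum rises at rate at least one. This is clear if $B$ is itself a core.

Otherwise, contract the cores of $B$ to obtain a factor-critical graph with at least three vertices. Let $S^+$ and $S^-$ be its sets of vertices with $\psi=m$ and $\psi=-m$. The sum rises at rate $|S^-|-|S^+|$. If $S^+$ is empty, then $S^-$ is not, and we are done.

If $S^+$ is nonempty, then (5) shows that it is independent and that all its neighbours lie in $S^-$. Delete one of these neighbours. The remaining graph has a perfect matching, so $|S^-|\ge|S^+|+1$. Finally, declaring $B$ a core does not change the sum, since all its terms are then zero. This proves the Claim.

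*Levels.* From now on, the cores and the values $q_e$ are the final ones. An edge attached to no light blossom has $q_e=p_e$, and $\psi=\pi$ at both its ends. The bound of the Claim remains true for each maximal light blossom after it is absorbed, because the values $q_e$ of its attached edges no longer change.

Put $\lambda(v)=1/8-\psi(v)$ at the end of the search. We show that

$$d(v)\le\lambda(v)\le d(v)+\delta\qquad\text{for all }v.\tag{6}$$

Only the upper bound needs proof, and only for $v$ in a maximal light blossom $B$ with base $b$. Consider time $\beta_B$. Contract the cores, and follow an alternating path from $b'$ through $b$ to the core of $v$. By (5), the value of $\psi$ after each edge $e\in M$ is at least its value after the preceding edge of $M$, minus $q_e$. Since $\psi(b')=\pi(b')$, the Claim and (4) give

$$\psi(v)\ge-\psi(b')-Q(B)\ge\pi(b)-p(B).$$

Hence $\lambda(v)\le d(b)+p(B)\le d(v)+\delta$, which proves (6).

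For an edge $uv$ not inside a core, let $t_{uv}$ be the time when it first lies inside a heavy blossom, or $1/8$ if this never happens. From that time on, both ends rise at rate one. Therefore

$$\lambda(u)+\lambda(v)\ge2t_{uv}\ \text{ for free }uv,\qquad \lambda(v)+\lambda(v')=2t_{vv'}+q_{vv'}.\tag{7}$$

*The cut.* For $\theta\in[\rho+2\delta,\rho+3\delta]$, let $O=\{v:\lambda(v)\le\theta\}$. Let $Z$ consist of two kinds of edges:

1. the edges $e\in M$, not inside a core, that have an end $v$ with $\lambda(v)-q_e\le\theta<\lambda(v)$;
2. the base edges of the heavy blossoms $B$ for which $\theta\in I_B=[2\alpha_B-\lambda(b),\,2\beta_B-\lambda(b))$, where $b$ is the base of $B$.

Property (iii) is immediate. Property (ii) follows from (6): a vertex with $d(v)<1/8$ has $\pi(v)>0$, so it is outer.

To prove (iv), suppose that $b'\notin O$ and that $bb'$ is not of the first kind. Then $\theta<\lambda(b')-q_{bb'}$. Since $\lambda(v)=\lambda(b)$, relation (7) gives

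$$2t_{uv}-\lambda(b)\le\lambda(u)\le\theta<2t_{bb'}-\lambda(b).$$

So the time $t=(\theta+\lambda(b))/2$ lies in $[t_{uv},t_{bb'})$. The blossom $B$ that is active at time $t$ and contains $u$ and $v$ is heavy. It contains $C$ but not $b'$. Hence $b$ is its base and $\theta\in I_B$, so $bb'\in Z$.

If $|C|>1$, then $\psi(u)\le-\psi(C)\le\psi(C)$ at time $t_{uv}$. Consequently $\lambda(v)\le\lambda(u)$ and $C\subseteq O$.

*The size of the cut.* We integrate $|Z|$ over $\theta\in[\rho+2\delta,\rho+3\delta]$.

An edge $e$ is of the first kind for a set of values of $\theta$ of measure at most $2q_e$. Suppose that this happens for some $\theta$. If $e$ is attached to no light blossom, then $q_e=p_e$. It is labelled, since an unlabelled edge has $\lambda(v)-q_e=1/8-p_e/2>1/10$. By Lemma 2.2(d), $h(e)\le\rho+3\delta$.

Otherwise $e$ is attached to a unique maximal light blossom $B$, with base $b$. The Claim gives $q_e\le2\delta$. Both ends of $e$ have $\lambda\ge d(b)$, by Lemma 2.2(b),(d) and (6). Thus $d(b)\le\rho+5\delta$, and every edge attached to $B$ has $h\le\rho+6\delta$. By the Claim, the edges of the first kind contribute at most $2\operatorname{vol}(\rho+6\delta)$ to the integral.

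For a heavy blossom $B$, put $J_B=[2\alpha_B-d(b),\,2\beta_B-d(b))$. By (6), $J_B$ is $I_B$ shifted to the right by at most $\delta$. If $B\subsetneq\tilde B$, with bases $b$ and $\tilde b$, then $\alpha_{\tilde B}\ge\beta_B$ and $d(\tilde b)\le d(b)$. So $J_B$ and $J_{\tilde B}$ are disjoint.

It follows that, for any number $\eta$, the heavy blossoms with $\eta\in J_B$ are pairwise disjoint. By Lemma 2.2(c), every edge of $M$ inside such a blossom has $h(e)\le\alpha_B\le2\alpha_B-d(b)\le\eta$. Hence there are at most $\operatorname{vol}(\eta)/\delta$ of these blossoms. Integrating over $\eta\in[\rho+2\delta,\rho+4\delta]$ shows that the edges of the second kind contribute at most $2\operatorname{vol}(\rho+4\delta)$.

Some $\theta$ therefore satisfies (i). The potential $\psi$ is computed with one truncation per light blossom, and only polynomially many values of $\theta$ need to be tried. □

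From now on, suppose also that every alternating cycle has weight at least one. We describe the alternating cycles that survive the cut.

Call an edge of $M\setminus Z$ *single* if exactly one of its ends is in $O$. Let $C_e$ be the core of that end, and let $U$ be the set of the other ends of the single edges. Let $R$ consist of the vertices of $O$ that remain in $G-Z$ and lie in no $C_e$.

Form a digraph $D$ whose vertices are the single edges. It has an arc from $e$ to $f$ if a free edge joins $C_e$ to the end of $f$ in $U$. Give $e$ the weight $p_e+p(C_e)$.

**Proposition 3.2.** Every directed cycle of $D$ has weight at least one. If $Z'$ meets all directed cycles of $D$, then every alternating cycle of $G-Z-Z'$ either avoids $O\cup U$ or lies in $R\cap B$ for a maximal blossom $B$.

**Proof.** By Lemma 2.2(b), a directed cycle of $D$ can be routed through the cores to give an alternating cycle of no greater weight. This proves the first assertion.

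Consider a free edge $uv$ of $G-Z$ between different cores, with $u\in O$. If $v\notin O$, then (iv) shows that $v$ is a singleton core and $v'\in O$. Thus $v\in U$. If $v\in O$, then (iv) shows that the edge of $M$ leaving the core of $v$ is not single. Thus $v\in R$, and by symmetry $u\in R$.

Consequently, in $G-Z$, all edges leaving $R$ or leaving a core $C_e$ end in $U$.

An alternating cycle that enters $C_e$ through $e$ must leave it by a free edge to $U$, and must then enter another such core through a single edge. It therefore projects to a directed cycle of $D$, and so it meets $Z'$.

An alternating cycle with no single edge avoids $U$. It cannot lie in one $C_e$, because $p(C_e)<1$. So it avoids $O$ or lies in $R$. Finally, $\pi>0$ on $O$. By (4), every edge with both ends in $R$ lies inside a blossom. □

To obtain a shallow recursion, we need a root for which all blossoms are small.

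**Lemma 3.3.** Let $P=p(V)$. With at most two searches, we can find a root for which every blossom $B$ has $p(B)\le P/2$.

**Proof.** Suppose that the first search produces a blossom $B$, with base $b$, such that $p(B)>P/2$. Search again with root $b$. If an edge of $M$ inside $B$ is labelled, Lemma 2.2(a) gives an $M$-path of weight at most $1/4$ that starts with $bb'$ and returns to $B$.

This path first returns by a free edge, at some vertex $z$. Close it with the even path in $B$ from $b$ to $z$, which has weight at most $1/4$. The result is an alternating cycle of weight at most $1/2$, a contradiction. So the second search labels no edge of $M$ inside $B$, and all its blossoms have weight less than $P/2$. □

### 3.1. An approximation algorithm

If there is no alternating cycle, we return the empty set. Otherwise $\tau^*\ge1$. Put

$$\Lambda=\lceil\log_2(1000\tau^*)\rceil,\qquad L=\sum_{j=1}^{\Lambda}\frac1j .$$

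The choice of the radius in Step 4 follows the method of [9, 19].

**Algorithm 1.**

**Input:** A graph $G$ and a perfect matching $M$.

**Step 1:** Compute an optimal solution $p$ of (3). Select and delete all edges with $p_e>1/(120L\Lambda)$. Apply Steps 2–6 to the remaining graph.

**Step 2:** Let $P$ be the total weight of the current graph. If $P<1$, return.

**Step 3:** Run the search from a root chosen by Lemma 3.3.

**Step 4:** If $\operatorname{vol}(1/20)<1/500$, put $\rho=0$ and $\delta=1/120$. Otherwise, start from $\rho_0=1/20$ and define

$$k_i=\Big\lfloor\log_2\frac{2P}{\operatorname{vol}(\rho_i)}\Big\rfloor,\qquad \delta_i=\frac1{120Lk_i},\qquad \rho_{i+1}=\rho_i+6\delta_i .$$

Take $(\rho,\delta)=(\rho_i,\delta_i)$ for the first $i$ with $\operatorname{vol}(\rho_{i+1})\le2\operatorname{vol}(\rho_i)$.

**Step 5:** Compute $Z$ and $O$ by Proposition 3.1. Compute a set $Z'$ meeting all directed cycles of $D$ by Lemma 2.1. Select the edges of $Z\cup Z'$.

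**Step 6:** Apply Steps 2–6 to the graph induced by $R\cap B$, for every maximal blossom $B$. Apply them also to the graph induced by the vertices of $G-Z$ outside $O\cup U$.

**Output:** All selected edges.

**Proof of Theorem 1.1.** In Step 4, the numbers $k_i$ are strictly decreasing integers between $1$ and $\Lambda$. Hence the procedure stops, and $\sum_i6\delta_i\le1/20$. Moreover, $\delta\ge1/(120L\Lambda)$. So Proposition 3.1 applies.

Proposition 3.2 shows by induction that the output meets every alternating cycle. The graphs in Step 6 are disjoint and are perfectly matched by $M$. None contains the root edge, because its head is in $O$ and its tail is not. Thus Step 3 is executed at most $|M|$ times, and the running time is polynomial.

We now count the selected edges. Step 1 selects at most $120L\Lambda\tau^*$ edges.

Each set $Z'$ has size $O(L\Lambda)$ times the total weight of $D$. That weight comes from single edges and from edges inside their cores, none of which occurs in a later graph. So all the sets $Z'$ together have size $O(L\Lambda\tau^*)$.

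In the first case of Step 4, Proposition 3.1 gives $|Z|<480/500$, so $Z$ is empty. In the second case it gives

$$|Z|\le960\,L\,k_i\operatorname{vol}(\rho_i).$$

Charge $960Lk_ip_e$ to each edge $e$ with $h(e)\le\rho_i$. Such an edge has an end in $O$. So it either occurs in no later graph, or passes to one of the graphs induced by $R\cap B$.

In the latter case, let $P'$ be the weight of that graph. Lemma 3.3 gives $P'\le P/2$. Property (ii) gives $P'\le\operatorname{vol}(\rho_{i+1})\le2\operatorname{vol}(\rho_i)$. Therefore

$$k_i\le\log_2(4P/P')\le3\log_2(P/P').$$

The weights of the successive graphs containing $e$ do not increase, and charges occur only in graphs of weight at least one. So the values $k_i$ in all charges to $e$ except the last sum to at most $3\log_2\tau^*$. The last value is at most $\Lambda$. The total charge to $e$ is thus $O(L\Lambda p_e)$.

The output has size $O(L\Lambda\tau^*)$, as required. □

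**Corollary 3.4.** Each of the following unweighted problems has a polynomial-time $O(\log\mathrm{OPT}\log\log\mathrm{OPT})$-approximation.

(a) Delete the fewest vertices to destroy all cycles of a bidirected graph.

(b) Delete the fewest vertices to destroy all properly coloured cycles of an edge-coloured graph.

(c) Fix the fewest variables so that a given $0$–$1$ solution of $Ax=b$ becomes the only one, where each column of $A$ has exactly two nonzero entries, each equal to $\pm1$.

**Proof.** In (a), split each vertex into its two signs and join them by an edge of $M$. The cycles, which switch sign at every vertex, become the alternating cycles.

In (b), we use a gadget in the style of Szeider [20]. For a vertex $v$, take an edge $v_iv_i'\in M$ for each colour $i$ present at $v$, and one further edge $a_va_v'\in M$. Join every $v_i'$ to $a_v$ and $a_v'$. An edge $uv$ of colour $i$ becomes the free edge $u_iv_i$. An alternating cycle that visits the gadget uses $a_va_v'$ and two different colours. So the alternating cycles correspond to the properly coloured cycles, and any selected edge of the gadget can be replaced by $a_va_v'$.

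In (c), take one edge of $M$ for each variable, with one end for each nonzero entry of its column. Join two ends in the same row if flipping their variables changes that row in opposite directions. A set of variables can be flipped exactly when its edges are covered, with no others, by disjoint alternating cycles. □

Proposition 3.1 also shows that Menger's theorem survives in bidirected graphs in an approximate fractional form.

**Corollary 3.5.** Let $X,Y\subseteq V$, and let $p\ge0$ give weight at least one to every $M$-path from $X$ to $Y$. Then at most $600\,p(V)$ edges of $M$ meet all these paths.

**Proof.** Delete the at most $120\,p(V)$ edges with $p_e>1/120$. Add a root edge $rr'$ of weight zero, and join $r'$ to $X$. Apply Proposition 3.1 with $\rho=0$ and $\delta=1/120$; that proposition does not assume anything about cycles. We obtain $|Z|\le480\,p(V)$ and $r'\in O$. By Lemma 2.2(a), $O$ is disjoint from $Y$.

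Consider an $M$-path from $r$ that avoids $Z\setminus\{rr'\}$. We show by induction that each of its edges in $M$ ends in $O$. Let $u\in O$ be followed on the path by $v$ and $v'$. If $vv'$ lies inside a core, that core is contained in $O$ by (iii) or (iv). Otherwise $vv'$ leaves the core of $v$. The path entered this core by a free edge from $O$, so $v'\in O$ by (iv). Hence the path does not end in $Y$. □

## 4. The Weighted Case

We reduce from minimum vertex cover. By the PCP theorem [3], there is a constant $\gamma>1$ for which it is NP-hard to estimate the vertex cover number $\operatorname{vc}(F)$ within a factor $\gamma$. We amplify this gap by repeated substitution, a technique familiar from the longest path problem [12]. Substitution for marked matching edges is also used, for a different problem, in [21].

Let $F$ be a graph on $\{1,\dots,\nu\}$ with at least one edge. Define a graph $H_1$ as follows.

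- Its perfect matching consists of $zz'$ and the edges $a_ia_i'$ and $y_iy_i'$ for $1\le i\le\nu$. The edges $y_iy_i'$ are *marked*.
- It has the free edges $a_i'y_i$ for all $i$, and the free edges $a_{i-1}'a_i$ and $a_iz$ for $i\ge2$.
- It has a free edge $y_i'y_j'$ for every edge $ij$ of $F$.
- Its *terminals* are $a_1$ and $z'$.

Obtain $H_{k+1}$ from $H_1$ by replacing each marked edge with a copy of $H_k$, whose terminals take the places of $y_i$ and $y_i'$. The marked edges of $H_{k+1}$ are those of the copies. Call an $M$-path between the terminals a *through path*.

**Proposition 4.1.** The graph $H_k$ has no alternating cycle. Every through path contains at least $2^k$ marked edges. The least number of marked edges meeting all through paths is $\operatorname{vc}(F)^k$.

**Proof.** Consider $H_1$ first. An edge of $M$ with an end of degree one lies on no alternating cycle, so it can be deleted together with its ends. In this way we delete $zz'$, then $a_1a_1'$ and $y_1y_1'$, then $a_2a_2'$ and $y_2y_2'$, and so on. Hence $H_1$ has no alternating cycle.

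**Claim.** The edges $y_iy_i'$ with $i\in S$ meet all through paths of $H_1$ if and only if $S$ is a vertex cover of $F$.

*Necessity.* For an edge $ij$ of $F$ with $i<j$, the path

$$a_1,a_1',\dots,a_i,a_i',\ y_i,y_i',\ y_j',y_j,\ a_j',a_j,\ z,z'$$

is a through path. Its only marked edges are $y_iy_i'$ and $y_jy_j'$.

*Sufficiency.* An alternating path that starts with $a_1a_1'$ and uses no edge $y_i'y_j'$ traverses every edge of $M$ from its unprimed end to its primed end. No primed vertex $a_i'$ or $y_i'$ is adjacent to $z$. So every through path uses some edge $y_i'y_j'$, and hence both marked edges at its ends. This proves the Claim.

In $H_{k+1}$, the only edges leaving a copy of $H_k$ are free edges at its two terminals. So a through path of $H_{k+1}$, or an alternating cycle not contained in one copy, crosses each copy that it meets along a through path of that copy. Conversely, any such crossings can be inserted into a through path of $H_1$.

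The first two assertions follow by induction. A set of marked edges meets all through paths of $H_{k+1}$ exactly when the copies that it blocks form a vertex cover of $F$. This gives the third assertion. □

**Proof of Theorem 1.2.** Join the terminals of $H_k$ by a free edge. The alternating cycles of the new graph are exactly the through paths closed by this edge. There are $\nu^k$ marked edges.

Replace each free edge $uv$ by $\nu^k+1$ parallel paths of length three, whose middle edges belong to $M$. Then replace each marked edge by a path of length three whose outer edges belong to $M$, and call its middle edge *cheap*.

An alternating cycle uses at most one path from each parallel bundle. Deleting all $\nu^k$ cheap edges destroys every alternating cycle. So a minimum anti-forcing set cannot destroy a whole bundle, and it consists of cheap edges only. By Proposition 4.1, the anti-forcing number is $\operatorname{vc}(F)^k$.

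The graph has $O(\nu^{2k+1})$ vertices, which is at most $N=\nu^{4k}$ for large $\nu$. An approximation within $\gamma^k$ gives an estimate of $\operatorname{vc}(F)$ within $\gamma$, in time polynomial in $N$.

For (a), take $k$ constant.

For (b), take $k=\lceil(\log\nu)^{1/\varepsilon}\rceil$. Then $N$ is quasi-polynomial in $\nu$. Also $\log\gamma^k=\Omega((\log N)^{1/(1+\varepsilon)})$, which exceeds $(\log N)^{1-\varepsilon}$ for large $\nu$.

For (c), note that the reduction to the vertex cover gap problem takes polynomial time. Under ETH there is therefore an $\eta>0$ such that this problem cannot be solved in time $2^{O(\nu^\eta\log\nu)}$. Take $k=\lceil\nu^\eta\rceil$. Then $\log\log N\ge\eta\log\nu$, so

$$\log\gamma^k=\frac{\log\gamma\,\log N}{4\log\nu}\ge\frac{\eta\log\gamma}{4}\cdot\frac{\log N}{\log\log N}.$$

Finally, put penalty one on every upper bound and penalty $\nu^k+1$ on every lower bound. The optimum of the capacity inverse problem is then the same anti-forcing number. □

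**Remark 1.** With arbitrary penalties, the linear relaxation has a polynomial gap, with no complexity assumption. Take $F=K_4$ and join the terminals of $H_k$. Give penalty one to the marked edges and penalty $4^k+1$ to all others. The graph has $n=O(4^k)$ vertices, and the optimum is $3^k$. Weight $2^{-k}$ on each marked edge is a fractional solution of value $2^k$. The gap is therefore $\Omega(n^{0.29})$. The same example shows that Corollary 3.5 does not extend to arbitrary capacities.

## 5. Comparison of results

The following table summarizes the polynomial-time approximability of the problem under (2).

| Model | Bipartite graphs | General graphs |
|---|---|---|
| Both bounds, unit penalties | $O(\log n\log\log n)$ [9, 19] | $O(\log n\log\log n)$ (Theorem 1.1) |
| Upper bounds only, unit penalties | $O(\log n\log\log n)$ [9, 19] | no $n^{c/\log\log n}$ under ETH (Theorem 1.2) |
| Both bounds, arbitrary penalties | $O(\log n\log\log n)$ [9] | no $n^{c/\log\log n}$ under ETH (Theorem 1.2) |

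Aman and Tayyebi [2] added modifiable lower bounds to the model of [10]. Under (2), this addition does not change the known approximation ratio on bipartite graphs. On general graphs with unit penalties, it makes the difference between a nearly logarithmic ratio and almost polynomial hardness.

Theorem 1.1 contains Seymour's theorem as its bipartite case, although its proof uses that theorem through Lemma 2.1. The bound relative to $\tau^*$ is best possible up to the factor $\log\log\tau^*$, because some digraphs need $\Omega(\tau^*\log\tau^*)$ vertices [19]. Any asymptotically better approximation ratio would also improve on [9] for directed feedback vertex set. A recent preprint [18] shows that this special case is NP-hard to approximate within any constant factor.

For bidirected graphs, Nickel [17] proved a Gallai-type theorem for paths with both ends in one set. Bowler et al. [6] bounded the number of vertices needed to meet all cycles through a set $S$ by the number of vertices of $S$ that disjoint cycles can cover. The latter quantity can far exceed the optimum, as a single long cycle shows. We know of no earlier polylogarithmic approximation for the forcing number of a matching in a general graph.

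For the anti-forcing number, NP-hardness was known already in bipartite graphs [7], and that case inherits the hardness of feedback arc set. Theorem 1.2(b),(c) goes beyond what can hold in bipartite graphs, where a nearly logarithmic ratio is available.

## 6. Conclusion and Future Research

For costs that are positive on the given matching and nonpositive elsewhere, we showed that the capacity inverse perfect matching problem with unit penalties can be approximated in general graphs as well as is currently possible in bipartite graphs. With arbitrary penalties, or with fixed lower bounds, it is almost polynomially hard to approximate under ETH.

Two questions remain. First, the algorithm does not cover arbitrary cost vectors, for which only the negative alternating cycles must be destroyed. It would be interesting to know whether that problem, with unit penalties, reduces to its bipartite case with a small loss. Second, we do not know whether the anti-forcing number has an $n^{o(1)}$-approximation. By Remark 1, such an algorithm for the weighted problem would need a stronger bound than the cycle relaxation.
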